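# On the stationary points of a reformulation of the bounded mixed complementarity problem: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani and Martínez reformulated the mixed complementarity problem on a bounded box as a smooth minimization problem with simple bounds. Their main theorem says that a stationary point at which the Jacobian is row-sufficient yields a solution. A short proof is given here, which reads off the signs of three partial derivatives and uses no multipliers. Their theorems on bounded level sets and on artificial bounds are also proved in a few lines each, under the original hypotheses. The sign argument further identifies the exact condition on the Jacobian, which is strictly weaker than row-sufficiency.

**Keywords.** Mixed complementarity problem, reformulation, stationary points, row-sufficient matrices.

**AMS:** 90C33, 90C30

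## 1 Introduction

Let $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$ and $\Omega=\{x\in\mathbb R^n \mid a\le x\le b\}$, with $-\infty\le a_i<b_i\le\infty$ for all $i$. A solution of the *mixed complementarity problem* (MCP) is a point $x\in\Omega$ such that, for every $i$,

$$f_i(x)>0\ \Rightarrow\ x_i=a_i,\qquad f_i(x)<0\ \Rightarrow\ x_i=b_i. \tag{1}$$

An equivalent requirement is

$$f_i(x)(z_i-x_i)\ge 0\quad\text{for all } z\in\Omega,\ i=1,\dots,n. \tag{2}$$

The problem is *bounded* when $a$ and $b$ are finite. In that case Andreani and Martínez [4] fix $\rho>0$ and consider the problem

$$\text{Minimize }\ \Phi(x,u,v)\quad\text{subject to}\quad a\le x\le b,\ \ u\ge0,\ \ v\ge 0, \tag{3}$$

where

$$\Phi(x,u,v)=\|F(x)-u+v\|_2^2+\rho\,[\langle x-a,u\rangle^2+\langle b-x,v\rangle^2].$$

A matrix $M$ is *column-sufficient* if $z_i[Mz]_i\le0$ for all $i$ implies $z_i[Mz]_i=0$ for all $i$. It is *row-sufficient* if $M^T$ is column-sufficient, and *sufficient* if it has both properties [5]. The main theorem of [4] states that, for continuously differentiable $F$, a KKT point $(x,u,v)$ of (3) with $F'(x)$ row-sufficient yields a solution $x$ of the bounded MCP. The purpose of this note is to give a simpler proof.

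The link between row-sufficiency and stationary points goes back to Cottle, Pang and Venkateswaran [5]. For bound-constrained reformulations see [9], and for related problems and merit functions see [1, 2, 3, 8]. The idea of sorting indices by the sign of a residual at a stationary point is also known. It underlies the regularity conditions of Moré [10] and of [6, 7], and we borrow it here. For (3) itself, the only earlier proof we know is the one in [4].

Section 2 treats the restriction of the MCP to a smaller box. Section 3 contains the level-set theorem and the main theorem. Theorems 1–3 are those of [4], with the same numbers and hypotheses, and their proofs rely on no outside result. Section 4 draws two consequences, and Section 5 compares the proofs with the original ones.

## 2 Restricting the MCP to a smaller box

Let $\Omega_{small}=\{x\in\mathbb R^n\mid a^{small}\le x\le b^{small}\}$, where $a_i\le a_i^{small}<b_i^{small}\le b_i$. Infinite bounds are allowed. As in [4], MCP(big) and MCP(small) denote the problems defined by $F$ on $\Omega$ and on $\Omega_{small}$.

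The first hypothesis is a nonlinear form of column-sufficiency.

**Assumption 1.** *If $x,y\in\Omega_{small}$ and none of the $n$ products $[f_i(x)-f_i(y)](x_i-y_i)$ is positive, then all of them are zero.*

It holds if $F$ is monotone on $\Omega_{small}$, since the products then have a nonnegative sum. It also holds if $F$ is affine with a column-sufficient matrix, by the definition with $z=x-y$.

The second hypothesis asks for a solution that touches none of the new bounds.

**Assumption 2.** *MCP(big) has a solution $\bar x\in\Omega_{small}$ such that, for every $i$, $\bar x_i=a_i^{small}$ only if $a_i^{small}=a_i$, and $\bar x_i=b_i^{small}$ only if $b_i^{small}=b_i$.*

The next proof adapts the cross-complementarity argument for column-sufficient linear problems [5].

**Theorem 1.** *Under Assumptions 1 and 2, each solution $x^*$ of MCP(small) solves MCP(big).*

*Proof.* By (2), applied to each of the two problems,

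$$f_i(x^*)(\bar x_i-x_i^*)\ge0\qquad\text{and}\qquad f_i(\bar x)(x_i^*-\bar x_i)\ge 0$$

for all $i$. The sum of the two left-hand sides is $-[f_i(x^*)-f_i(\bar x)](x_i^*-\bar x_i)$, so Assumption 1 forces both to vanish. Hence $f_i(x^*)>0$ gives $\bar x_i=x_i^*=a_i^{small}$, and this number is $a_i$ by Assumption 2. Likewise, $f_i(x^*)<0$ gives $\bar x_i=x_i^*=b_i^{small}=b_i$. This is (1). □

## 3 The reformulation on a bounded box

In this section $a$ and $b$ are finite. Note first that, if $(x,u,v)$ is feasible for (3) and $\Phi(x,u,v)=0$, then $x$ solves the MCP. Indeed, $F(x)=u-v$, so $f_i(x)>0$ gives $u_i>0$ and hence $x_i=a_i$, while $f_i(x)<0$ gives $v_i>0$ and hence $x_i=b_i$.

The level sets can be bounded explicitly.

**Theorem 2.** *Let $F$ be continuous and $\theta>0$. The feasible points of (3) with $\Phi(x,u,v)\le\theta$ form a bounded set.*

*Proof.* Let $K=\max_{x\in\Omega}\|F(x)\|_\infty$. At such a point $|u_i-v_i|\le K+\sqrt\theta$ and

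$$(b_i-a_i)\min\{u_i,v_i\}\le (x_i-a_i)u_i+(b_i-x_i)v_i\le 2\sqrt{\theta/\rho}.$$

So $\max\{u_i,v_i\}\le K+\sqrt\theta+2\sqrt{\theta/\rho}\,/(b_i-a_i)$, and $x$ lies in the bounded set $\Omega$. □

We turn to the main theorem. Since (3) has only simple bounds, a feasible point is a KKT point exactly when it obeys the following rule: *a partial derivative of $\Phi$ can be positive only if its variable is at a lower bound, and negative only if its variable is at an upper bound.*

**Theorem 3.** *Let $F$ be continuously differentiable and let $(x,u,v)$ be a KKT point of (3). If $F'(x)$ is row-sufficient, then $\Phi(x,u,v)=0$, and so $x$ solves the MCP.*

*Proof.* Put $r=F(x)-u+v$, $\ w=F'(x)^Tr$, $\ p=\rho\langle x-a,u\rangle\ge0$ and $q=\rho\langle b-x,v\rangle\ge0$. The partial derivatives of $\Phi$ are given by

$$\tfrac12\Phi_{x_i}=w_i+pu_i-qv_i,\qquad \tfrac12\Phi_{u_i}=p(x_i-a_i)-r_i,\qquad \tfrac12\Phi_{v_i}=r_i+q(b_i-x_i). \tag{4}$$

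The last two are nonnegative, because $u_i$ and $v_i$ have no upper bounds. Thus

$$-q(b_i-x_i)\le r_i\le p(x_i-a_i). \tag{5}$$

If $r_i>0$, then $x_i>a_i$ by (5), so $\Phi_{x_i}\le 0$; also $\Phi_{v_i}>0$, so $v_i=0$. Symmetrically, $r_i<0$ gives $\Phi_{x_i}\ge0$ and $u_i=0$. Therefore

$$r_i>0\ \Rightarrow\ w_i\le -pu_i,\qquad r_i<0\ \Rightarrow\ w_i\ge qv_i. \tag{6}$$

In particular $r_iw_i\le0$ for all $i$, and row-sufficiency gives $r_iw_i=0$ for all $i$.

If $p>0$, there is an index $j$ with $u_j>0$ and $x_j>a_j$. Then $\Phi_{u_j}=0$, that is, $r_j=p(x_j-a_j)>0$, and (6) gives $w_j<0$. This contradicts $r_jw_j=0$. If $q>0$, an index with $v_j>0$ and $x_j<b_j$ gives $r_j<0<w_j$ in the same way. Hence $p=q=0$, and then $r=0$ by (5). □

## 4 Consequences

The first consequence is the procedure proposed in [4] for unbounded problems. Let $F$ be continuously differentiable, and choose a bounded $\Omega_{small}$ for which Assumptions 1 and 2 hold and $F'$ is row-sufficient throughout $\Omega_{small}$. Form (3) on this box. By Theorem 2 its level sets are compact, so KKT points exist. By Theorems 3 and 1, each of them yields a solution of MCP(big). Assumption 1 and row-sufficiency are automatic if $F$ is monotone, since $F'$ is then positive semidefinite, or if $F$ is affine with a sufficient matrix.

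The second consequence is that the proof of Theorem 3 shows exactly how much of row-sufficiency is needed. Call $z\ne0$ an *obstruction* for $M$ if, with $y=M^Tz$,

- $z_iy_i\le 0$ for all $i$;
- if $z$ has a positive component, then $z_j>0>y_j$ for some $j$;
- if $z$ has a negative component, then $z_j<0<y_j$ for some $j$.

A row-sufficient matrix has no obstruction.

**Theorem 4.** *Fix a bounded box $\Omega$ and $\rho>0$.*

*(a) Theorem 3 remains true if "is row-sufficient" is replaced by "has no obstruction".*

*(b) If $M$ has an obstruction, there is $c\in\mathbb R^n$ such that, for $F(x)=Mx+c$, problem (3) has a KKT point $(x,u,v)$ at which $x$ does not solve the MCP.*

*Proof.* (a) The proof of Theorem 3 established three facts without using row-sufficiency: $r_iw_i\le0$ for all $i$; if $p>0$, then $r_j>0>w_j$ for some $j$; and if $q>0$, then $r_j<0<w_j$ for some $j$. By (5), a positive component of $r$ forces $p>0$ and a negative one forces $q>0$. So a nonzero $r$ would be an obstruction for $F'(x)$. Hence $r=0$, and the last two facts give $p=q=0$.

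(b) Let $z$ be an obstruction and $\lambda>0$. Put $r=\lambda z$, $w=M^Tr$ and

$$p=\Big(-\rho\sum_{r_i>0}r_iw_i\Big)^{1/3},\qquad q=\Big(-\rho\sum_{r_i<0}r_iw_i\Big)^{1/3}.$$

Then $p>0$ if $r$ has a positive component, and $q>0$ if it has a negative one. Define

$$(x_i,u_i,v_i)=\begin{cases}(a_i+r_i/p,\ -w_i/p,\ 0)&\text{if } r_i>0,\\ (b_i+r_i/q,\ 0,\ w_i/q)&\text{if } r_i<0,\\ (a_i,\ 0,\ 0)&\text{if } r_i=0,\ w_i\ge0,\\ (b_i,\ 0,\ 0)&\text{if } r_i=0,\ w_i<0.\end{cases}$$

The quotients $r_i/p$ and $r_i/q$ that occur here are proportional to $\lambda^{1/3}$, so the point is feasible for small $\lambda$. Take $c=r+u-v-Mx$. Then $F(x)-u+v=r$, $\ \rho\langle x-a,u\rangle=p$ and $\rho\langle b-x,v\rangle=q$, so (4) applies:

- If $r_i>0$, then $\Phi_{x_i}=\Phi_{u_i}=0$ and $\Phi_{v_i}>0$.
- If $r_i<0$, then $\Phi_{x_i}=\Phi_{v_i}=0$ and $\Phi_{u_i}>0$.
- If $r_i=0$, then $\Phi_{x_i}=2w_i$ and $\Phi_{u_i},\Phi_{v_i}\ge0$.

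Thus $(x,u,v)$ is a KKT point. However, $r_i>0$ gives $f_i(x)>0$ with $x_i>a_i$, and $r_i<0$ gives $f_i(x)<0$ with $x_i<b_i$. Since $r\neq0$, condition (1) fails. □

For example, take

$$M_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad M_2=\begin{bmatrix}0&-1\\0&0\end{bmatrix}.$$

The vector $z=(1,-1)$ shows that $M_1$ is not row-sufficient. Yet $M_1$ has no obstruction. Indeed, $z_j[M_1^Tz]_j<0$ is possible only for $j=2$ and $z_1z_2<0$, and a vector with components of both signs needs two such indices. So part (a) is strictly stronger than Theorem 3.

On the other hand, $(1,1)$ is an obstruction for $M_2$, whose principal minors are all zero. So row-sufficiency cannot be replaced in Theorem 3 by the $P_0$ property.

## 5 Final remarks

The proof of Theorem 3 in [4] introduces four vectors of multipliers. It multiplies the stationarity equation for $x_i$ by $r_i$, substitutes two different expressions for $r_i$, and expands the products using complementarity. This gives a five-term identity, which is used once to obtain $r_iw_i\le0$ and again to obtain $p=q=0$.

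The present proof keeps the inequality $r_iw_i\le0$, which is what row-sufficiency acts on, but needs neither the multipliers nor the identity. The inequality comes from the signs in (4), and each of $p$ and $q$ is eliminated by looking at a single index. This is also what exposes the exact condition of Theorem 4, which plays for (3) the role that row-sufficiency plays in [5] for the quadratic program of a linear complementarity problem.

The companion results simplify as well. In Theorem 1, two inequalities replace the five-case analysis of [4]. In Theorem 2, an explicit bound replaces an argument by contradiction with subsequences.
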